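# The Price of Removing "At a World" Cycles from PDL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tableaux for propositional dynamic logic (PDL) need extra machinery for stars whose bodies can be executed without an atomic step. We ask what it costs to rewrite a formula so that it has no such stars, and show that the worst-case length of the result is $2^{\Theta(n)}$ for inputs of length $n$. The lower bound is unconditional and uses one atom and five atomic programs. The cost is due to nested tests: length $2^d n^{O(1)}$ suffices at test depth $d$, and the base $2$ is optimal. The gap disappears if subterms may be shared, or if equivalence is required only on models without infinite paths.

## 1 Introduction

The modalities of propositional dynamic logic (PDL) are regular expressions over atomic programs and tests [8]. Tests and stars can be executed without leaving the current world, so unfolding $\langle\beta^*\rangle\varphi$ may reproduce this formula before any atomic step is taken. Abate, Goré and Widmann [1] call this an "at a world" cycle. Three of the four histories in their one-pass tableau serve to control such cycles, as do a special terminal rule and a third status value. Later calculi also have to deal with them [4].

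Call a formula *guarded* if none of its stars causes such a cycle. The two examples in [1], namely $\langle a^{**}\rangle\varphi$ and $\langle(q?)^*\rangle(p\wedge\neg p)$, suggest that unguarded stars are mere redundancy, since in both the offending star can be deleted. Does every formula have a guarded equivalent of comparable length?

Without tests the answer is yes, by the star normal form of Brüggemann-Klein [6]. But that construction does not cover tests, which consume no step and yet may fail.

Smolka et al. [13, Lemma 3.9] show that every while-loop with Boolean tests is equivalent to a loop whose body always performs an action. Their construction takes a sum over all truth assignments to the primitive tests. It gives neither a polynomial bound nor a lower bound.

For the modal $\mu$-calculus, Bruse, Friedmann and Lange [7] show that the standard guarded transformations are exponential. They also show that a polynomial-time transformation for vectorial formulae would solve parity games in polynomial time; see also [11]. These results concern particular algorithms or are conditional, and they do not bound the length of guarded PDL formulae.

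Unconditional bounds on formula length are often proved by games in the style of Adler and Immerman [2]. The results closest to ours are those of Berkholz, Kuske and Schwarz [3] and Pfau [12], who show that eliminating $\leftrightarrow$ from modal logic and from CTL costs an exponential. We borrow the plan of nesting a context that forces its argument to be copied. In PDL, however, a star lets one occurrence of a test serve at many worlds and for several purposes, so a different argument is needed. We know of no earlier superpolynomial lower bound for guarding PDL formulae.

Here, we answer the question as follows.

**Lower bound:** there are formulae $\varphi_k$ of length $O(k)$, over a fixed vocabulary, whose guarded equivalents all have length at least $2^k$.

**Robustness:** this bound needs equivalence on finite models only. It also holds if a star body may have step-free paths, provided the tests on each such path are jointly unsatisfiable.

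**Upper bound:** every formula of length $n$ and test depth $d$ has a guarded equivalent of length $2^d n^{O(1)}$. As $\varphi_k$ has test depth $k$, the base $2$ cannot be lowered.

**Models without infinite paths:** on such models, which include finite words and finite trees, polynomial length suffices at every test depth.

**Limitation:** our translation has only $O(n)$ distinct subterms. The lower bound is therefore about written length, and does not bound the running time of a prover that shares subterms.

## 2 Syntax, Semantics and Runs

**Definition 2.1.** Formulae and programs are given by
$$\varphi ::= p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle\alpha\rangle\varphi\mid[\alpha]\varphi,\qquad \alpha ::= a\mid\varphi?\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*$$
and have their usual relational semantics [1, 8]. We put $\top:=p\vee\neg p$ and $\bot:=\neg\top$. The *length* $|\varphi|$ is the number of nodes in the syntax tree of $\varphi$. The *test depth* $d(\varphi)$ is the largest number of symbols "?" on a branch of this tree.

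Subformulae and subprograms include those inside tests. The *children* of a Boolean compound are its arguments. The children of $\langle\alpha\rangle\chi$ and $[\alpha]\chi$ are $\chi$ and the formulae in the outermost tests of $\alpha$.

**Definition 2.2.** Tests and stars are *nullable*, and atomic programs are not. A union is nullable if one argument is, and a composition is nullable if both are. A formula or program is *guarded* if it has no subprogram $\beta^*$ with $\beta$ nullable.

In the notation of [1], $\beta$ is nullable exactly when a chain of $\rightsquigarrow$-reductions leads from $\langle\beta\rangle\langle\beta^*\rangle\varphi$ back to $\langle\beta^*\rangle\varphi$. Following [13], we also use a weaker, semantic condition.

**Definition 2.3.** Let $\mathrm{idle}(a):=\bot$, $\mathrm{idle}(\psi?):=\psi$, $\mathrm{idle}(\alpha^*):=\top$, and
$$\mathrm{idle}(\alpha\cup\beta):=\mathrm{idle}(\alpha)\vee\mathrm{idle}(\beta),\qquad \mathrm{idle}(\alpha;\beta):=\mathrm{idle}(\alpha)\wedge\mathrm{idle}(\beta).$$
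A formula is *productive* if $\mathrm{idle}(\beta)$ is unsatisfiable for each of its subprograms $\beta^*$.

Guarded formulae are productive, and so are all subformulae of a productive formula.

**Definition 2.4.** The *automaton* of a diamond $\langle\alpha\rangle\chi$ is built as in Thompson [14]. Each occurrence $\beta$ of a subprogram of $\alpha$, other than those inside a tested formula, has its own two states $\mathrm{in}(\beta)$ and $\mathrm{out}(\beta)$.

- If $\beta$ is atomic or a test, an edge labelled $\beta$ joins these states.
- Unlabelled edges connect the arguments of a union in parallel, and those of a composition in series.
- A star $\beta^*$ adds unlabelled edges from each of $\mathrm{in}(\beta^*),\mathrm{out}(\beta)$ to each of $\mathrm{in}(\beta),\mathrm{out}(\beta^*)$.
- An edge labelled $\chi?$ leads from $\mathrm{out}(\alpha)$ to a new final state.

A *run* in a model is a finite sequence of state-world pairs that follows these edges. An atomic edge moves to a corresponding successor world and is called a *step*. Other edges keep the world, and a test edge requires its formula to be true there. A run is *accepting* if it ends in the final state. A state $t$ *holds* at $u$ if an accepting run starts at $(t,u)$, and *fails* at $u$ otherwise.

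Thus $\langle\alpha\rangle\chi$ is true at $u$ iff $\mathrm{in}(\alpha)$ holds at $u$. The steps of a run divide it into *stays*, each at one world. A stay, or a part of it, can be *replayed* at any world where its tests are true.

Two facts follow directly from the construction.

**(R1)** If a run uses a test edge twice, that test lies inside a star of $\alpha$. Let $\beta$ be the body of the innermost such star. Between the two uses the run visits $\mathrm{out}(\beta)$ and then $\mathrm{in}(\beta)$. Indeed, the edge lies on no cycle of the subautomaton of $\beta$, which is entered only at $\mathrm{in}(\beta)$ and left only at $\mathrm{out}(\beta)$.

**(R2)** If a step-free run at $u$ crosses the subautomaton of $\beta$ from $\mathrm{in}(\beta)$ to $\mathrm{out}(\beta)$, then $\mathrm{idle}(\beta)$ is true at $u$.

## 3 An Overview of the Argument

Consider the nullable program
$$\lambda(x):=(a\cup\top?);x?;(b\cup\top?).$$
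Its star follows $a$- and $b$-edges, checking $x$ after every $a$ and before every $b$. So on a path labelled $baa$, a single occurrence of $x$ is tested at the first world, the third world and the last world.

Suppose a guarded star tries to do the same with one occurrence of $x$. Its body must always take a step before the test, or always take one after it. In the first case it cannot test the first world, unless it was entered earlier. In the second case it must take a surplus step after testing the last world, and must then recognise that this step was surplus.

Such recognition is sometimes possible. If a dead end can always be reached, the star can finish by running to one. This gives the polynomial bound on models without infinite paths.

For the lower bound we build models where nothing can serve as such a signal. To the rest of the formula, every world looks like one at which $x$ has still to be tested. We also surround the loop with three modalities, which rule out early entry and stop one star from handling several levels of nesting.

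The models are built in stages, each with one critical edge. We show that a productive formula which detects the critical edge of a stage contains two disjoint subformulae which detect that of the previous stage.

## 4 The Cost of Guarding a Formula

### 4.1 The Formulae and Their Models

**Definition 4.1.** Over the atom $p$ and the atomic programs $a,b,c,e,s$, let
$$\sigma_0:=\neg p,\qquad \varphi_k:=[e]\sigma_k,\qquad \sigma_{k+1}:=\langle s\rangle\big\langle\lambda(\langle c\rangle\varphi_k)^*\big\rangle p .$$

Then $|\varphi_k|=26k+4$ and $d(\varphi_k)=k$. In the models below, all other atoms are false and all other atomic programs are empty.

**Definition 4.2.** A *$k$-stage* is a finite model $M$ with two distinct worlds $o,h$ such that, for every world $u$:

- **S1:** $o\xrightarrow{a}u$, $o\xrightarrow{b}o$ and $o\xrightarrow{s}o$.
- **S2:** $u\xrightarrow{c}o$, $u\xrightarrow{e}o$ and $u\xrightarrow{e}h$. Moreover, $u$ has an $s$-successor, and it has an $a$-successor satisfying $p$.
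- **S3:** $p$ is false at all $b$- and $s$-successors of $u$.
- **S4:** $\sigma_k$ is false at $h$ and true at all other $e$-successors of $o$.
- **S5:** $o$ and $h$ agree on $\sigma_i$ for all $i<k$.

The *twin* $\hat o$ is an extra world with no incoming edges. It has the atoms and the outgoing edges of $o$, except for the $e$-edge to $h$. A formula is *sensitive for $M$* if its truth values at $o$ and $\hat o$ differ. It is *blind for $M$* if none of its subformulae, itself included, is sensitive for $M$.

There is a $0$-stage with just the worlds $o$ and $h$. Make $p$ true only at $h$, let $a$ and $e$ be universal, and let $b,c,s$ lead from both worlds to $o$.

**Definition 4.3.** Given a $k$-stage $(M,o,h)$, the model $M^+$ has a world $H$ and, for each $z\in M$, the worlds
$$g_z,\quad \bar g_z,\quad n_z,\qquad w_z^i,\quad \bar w_z^i\quad(0\le i\le3).$$
Let $P$ consist of $H$ and all $w_z^i,\bar w_z^i$ with $0\le i\le 3$. The *projection* $\pi:M^+\to M$ sends $g_z,\bar g_z,n_z$ to $z$ and sends $P$ to $o$. Each world has the atoms of its projection. The worlds $H$, $g_z$ and $w_z^i$ are *marked*. We put
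$$J:=\{H\}\cup\{w_z^0,\bar w_z^1\mid z\in M\}\cup\{n_z\mid p\text{ is false at }z\},$$
$$w_z^4:=g_z,\qquad \bar w_z^4:=\bar g_z,\qquad(\ell_0,\ell_1,\ell_2,\ell_3):=(s,b,a,a).$$
There is an edge $u\xrightarrow{\ell}v$ iff $\pi u\xrightarrow{\ell}\pi v$ and the relevant condition below is met.

- For $\ell\in\{a,b,s\}$, at least one of the following holds:
  - $u$ is some $g_z$ or $\bar g_z$;
  - $v\in J$;
  - $\ell=a$ and $v$ is unmarked;
  - $u\in\{w_z^i,\bar w_z^i\}$, $\ell=\ell_i$ and $v=w_z^{i+1}$, for some $z$ and some $i\le 3$.
- For $\ell=c$, either $v$ is some $g_z$, or $u$ is marked and $v=H$.
- For $\ell=e$, the world $v$ is $H$, some $g_z$ or some $w_z^0$. In addition, $v\ne g_h$ if $u\in P$.

Intuitively, the marked worlds are those where the test $\langle c\rangle\varphi_k$ succeeds, and a bar removes the mark. The set $J$ contains worlds from which the loop cannot reach $p$. For each $z$ there is a path
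$$w_z^0\xrightarrow{s}w_z^1\xrightarrow{b}w_z^2\xrightarrow{a}w_z^3\xrightarrow{a}g_z$$
that ends at a copy of $z$ where the test is required.

### 4.2 Lower and Upper Bounds

The proofs are in the Appendix.

**Theorem 4.4.** *Every productive formula that is equivalent to $\varphi_k$ on finite models contains at least $2^k$ occurrences of $e$. In particular, this holds for every guarded equivalent of $\varphi_k$.*

**Theorem 4.5.** *There is a constant $C$ such that every formula of length $n$ and test depth $d$ has a guarded equivalent of length at most $2^d n^C$ with $O(n)$ distinct subterms.*

**Theorem 4.6.** *There is a constant $C'$ such that every formula of length $n$ is equivalent, on all models without infinite paths, to a guarded formula of length at most $n^{C'}$.*

As $d\le n$, the first two theorems show that the worst-case cost of guarding is $2^{\Theta(n)}$. Theorem 4.4 also rules out a bound $(2-\varepsilon)^d n^{O(1)}$ for any $\varepsilon>0$.

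### 4.3 Worked Examples

The first example shows that Theorem 4.4 is accurate to within a factor of two. Tests are idempotent, and an iteration without steps can be dropped. Hence
$$\lambda(x)^*\equiv\big((a;x?)\cup(x?;b)\big)^*.$$
The right side is guarded if $x$ is. Using it at every level gives a guarded equivalent of $\varphi_k$ with $2^{k+1}-1$ occurrences of $e$.

The second example shows how dead ends save a copy. The formula $\langle(x?;a)^*\rangle(x\wedge p)$ contains $x$ twice. Suppose that $a$ is the only atomic program, that there are no infinite paths, and that $x$ is false at dead ends. With $\delta:=[a]\bot$, the formula is then equivalent to
$$\neg\delta\wedge\Big\langle\big(x?;((a;\neg\delta?)\cup(p?;a;a^*;\delta?))\big)^*\Big\rangle\delta .$$
The star can reach a dead end only through its second alternative, so arriving there certifies that $x\wedge p$ has been seen.

## 5 Conclusion and Further Work

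Stars that cause "at a world" cycles make PDL exponentially more succinct. A calculus that handles them directly, as in [1], therefore accepts inputs for which every equivalent cycle-free formula is exponentially longer. The gap needs both nested tests and infinite paths.

Two questions remain. First, our models branch heavily, and we do not know whether the gap persists on infinite words. Second, we have not optimised $C$. The best exponent for programs with Boolean tests would measure how much harder star normal form becomes when tests are added.

## Appendix: Lower and Upper Bounds

### The Lower Bound

In this part we read $[\alpha]\chi$ as $\neg\langle\alpha\rangle\neg\chi$. This affects neither productivity nor the number of occurrences of $e$. Fix a $k$-stage $(M,o,h)$. "Blind" always means blind for $M$.

The following facts are read off Definition 4.3 using S1–S3. Outgoing edges are compared by label and target.

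- **(E1)** For $i\le3$, the outgoing edges of $w_z^i$ are those of $H$ together with the $\ell_i$-edge to $w_z^{i+1}$.
- **(E2)** For $i\le4$, the outgoing edges of $w_z^i$ are those of $\bar w_z^i$ together with the $c$-edge to $H$. Also $H\xrightarrow{c}H$, and every world has a $c$-edge to $g_o$.
- **(E3)** $H$ has $a$-, $b$- and $s$-edges to $H$ and to each $w_z^0$. For $j\in\{1,3,4\}$ it has an $\ell_{j-1}$-edge to $\bar w_z^j$.
- **(E4)** Every outgoing edge of $H$ is an outgoing edge of $g_o$.
- **(E5)** Suppose $\pi u\xrightarrow{\ell}z$. Unless $u\in P$, $\ell=e$ and $z=h$, there is an edge $u\xrightarrow{\ell}v$ with $v\notin P$ and $\pi v=z$. Take $v=\bar g_z$ for $a$, take $v=n_z$ for $b$ and $s$, and take $v=g_z$ for $c$ and $e$.

**Lemma A.1.** *The formula $\varphi_k$ is sensitive for $M$. The formulae $\sigma_0,\dots,\sigma_k$ are blind, as is every formula without $e$.*

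*Proof.* The first claim follows from S4. For the others, we show by induction that $o$ and $\hat o$ agree on every subformula. Atoms and Boolean compounds are immediate. For $\langle e\rangle\neg\sigma_i$ with $i<k$, use S5 and the fact that $o$ is an $e$-successor of both worlds. The automaton of any other diamond has no $e$-edge. So the first stay of a run can be replayed at the other world, and its first step is available there. ∎

**Lemma A.2.** *A blind formula is true at $u\in M^+$ iff it is true at $\pi u\in M$.*

*Proof.* We use induction, and only diamonds need an argument. An accepting run in $M^+$ projects to one in $M$.

Conversely, let the diamond be true at $\pi u$. If $u\notin P$, we lift an accepting run step by step using (E5). If $u\in P$, then $\pi u=o$, and by blindness there is an accepting run from $\hat o$. The tests in its first stay are true at $o$ by blindness, and hence at $u$. Its first step, if any, is not the $e$-edge to $h$. So (E5) lifts this run too. ∎

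**Lemma A.3.** *$(M^+,g_o,H)$ is a $(k+1)$-stage.*

*Proof.* S1–S3 follow from the same conditions for $M$, Definition 4.3 and (E5). S5 follows from Lemmas A.1 and A.2, since $\pi g_o=\pi H$. It remains to check S4.

Every world outside $P$ has the $e$-successor $g_h$, where $\sigma_k$ is false. The $e$-successors of a world in $P$ project to $e$-successors of $o$ other than $h$. Hence $\varphi_k$ is true exactly on $P$, and $x:=\langle c\rangle\varphi_k$ is true exactly at the marked worlds.

Marked $a$-successors of worlds in $J$ lie in $J$, and so do $b$-successors of marked worlds in $J$. Thus $J$ is closed under $\lambda(x)$. As $p$ is false on $J$ and all $s$-successors of $H$ lie in $J$, the formula $\sigma_{k+1}$ is false at $H$.

By S2, each $g_z$ has an $a$-successor $g_y$ satisfying $p$, so $\langle\lambda(x)^*\rangle p$ is true at each $g_z$. Three iterations of $\lambda(x)$ lead from $w_z^1$ to $g_z$, so it is true at $w_z^1$ too. Each $g_z$ also has an $s$-successor of the form $g_y$. Hence $\sigma_{k+1}$ is true at all $g_z$ and all $w_z^0$, which covers the other $e$-successors of $g_o$. ∎

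**Lemma A.4.** *A productive formula that is sensitive for $M^+$ contains two disjoint occurrences of subformulae that are sensitive for $M$.*

Before proving this lemma, we derive the theorem.

**Proof of Theorem 4.4.** Let $M_0$ be the $0$-stage above and let $M_{k+1}:=M_k^+$. By Lemma A.3, $M_k$ is a $k$-stage. A formula sensitive for $M_0$ contains $e$ by Lemma A.1. By Lemma A.4 and induction, a productive formula sensitive for $M_k$ contains at least $2^k$ occurrences of $e$. Every formula equivalent to $\varphi_k$ on finite models is sensitive for $M_k$ by Lemma A.1. ∎

**Proof of Lemma A.4.** Suppose that $\theta$ is a counterexample. From now on, subformulae are occurrences in $\theta$ and are evaluated in $M^+$.

Call a subformula *live* if it is not blind. By assumption, each subformula has at most one live child, so the live subformulae form a chain. When a diamond has a live child, we write $\psi$ for this child and call its test edge the *live edge*.

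By Lemma A.2, all other tests of the diamond agree at worlds with the same projection. This gives a transfer principle:

**(T)** Let $\pi u=\pi v$. Any part of a stay at $u$ can be replayed at $v$ if it avoids the live edge or if $\psi$ is true at $v$. Suppose this applies to the first stay of an accepting run from $(t,u)$, and the first step, if any, is also available at $v$. Then $t$ holds at $v$.

A diamond is *anchored* if it has a live child $\psi$ that is true at $H$, and the target state of its live edge fails at $H$. An accepting run of an anchored diamond never uses the live edge at $H$.

An anchored diamond is *tight* if its live edge lies inside a star and the following holds for the body $\beta$ of the innermost such star. Within the subautomaton of $\beta$, some path from $\mathrm{in}(\beta)$ to the source of the live edge consists of unlabelled edges and blind tests that are true at $H$.

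We omit the subscript $z$ when it is fixed.

**Claim 1.** *In an anchored diamond, let $R$ be an accepting run from $(t,w_z^i)$, where $i\le3$ and $t$ fails at $H$. Then the first steps of $R$ lead through $w^{i+1},\dots,w^4$. For $i<j\le4$, the state $t_j$ in which $R$ arrives at $w^j$ fails at $H$ and at $w^0$. If also $j\in\{1,3,4\}$, then $t_j$ fails at $\bar w^j$, and $R$ uses the live edge during this stay at $w^j$.*

The first stay can be replayed at $H$, where $t$ fails. So by (T) and (E1), $R$ takes the $\ell_i$-edge to $w^{i+1}$. For the same reason, $t_{i+1}$ fails at every $\ell_i$-successor of $H$. Now (E3) and induction give everything but the last assertion.

Let $j\in\{1,3,4\}$, and suppose the stay at $w^j$ avoids the live edge. It can then be replayed at $\bar w^j$, where $t_j$ fails. By (T) and (E2), the next step is the $c$-edge to $H$. Let $t'$ be the state reached. The stay at $H$ avoids the live edge, so $t'$ holds at $g_o$ by (T) and (E4). But $\bar w^j\xrightarrow{c}g_o$, so $t_j$ holds at $\bar w^j$, a contradiction.

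**Claim 2.** *For each tight diamond $D$ there is a $z\in M$ such that $D$ has the same truth value at $H$, $w_z^0$ and $w_z^1$.*

If $D$ is true at $H$, the first stay of an accepting run avoids the live edge. By (T) and (E1), any $z$ will do. So let $D$ be false at $H$.

If no accepting run of $D$ uses the live edge, then $D$ is false at all $w_z^0$ and $w_z^1$ by Claim 1. Otherwise, take a run that uses it. After the last use, this run visits $\mathrm{out}(\beta)$, at some world $y$. Put $z:=\pi y$. The rest of the run has only blind tests, so we can project it to $M$ and lift it from $\bar g_z$, using Lemma A.2 and (E5). Hence
$$\mathrm{out}(\beta)\text{ holds at }\bar w_z^4.\tag{$\dagger$}$$

Suppose that $D$ is true at $w_z^0$ or $w_z^1$, with accepting run $R$. By Claim 1, $R$ uses the live edge in its consecutive stays at $w^3$ and $w^4$. By (R1), it visits $\mathrm{out}(\beta)$ between the last use in the former stay and the first use in the latter. Consider the first such visit.

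*Case 1: the visit is at $w^3$.* The path given by tightness can be traversed at $w^3$. Continue it with the live edge and with the part of $R$ up to this visit. This crosses $\beta$ without a step, so $\mathrm{idle}(\beta)$ is satisfiable by (R2). But $\theta$ is productive.

*Case 2: the visit is at $w^4$.* The part of this stay from $t_4$ to $\mathrm{out}(\beta)$ avoids the live edge, so it can be replayed at $\bar w^4$. By $(\dagger)$, $t_4$ holds at $\bar w^4$, contrary to Claim 1.

Hence $D$ is false at all three worlds.

**Claim 3.** *Let $z\in M$, and let the subformula $\eta$ distinguish $H$ from $w_z^0$. Then $\eta$ contains a tight diamond $D$ such that every subformula on the chain from $\eta$ to $D$, inclusive, distinguishes $H$ from $w_z^0$ or from $w_z^1$.*

*Step 1: finding $D$.* Starting at $\eta$, pass to the live child for as long as that child distinguishes $H$ from $w^0$. We stop at a formula $D_0$ which distinguishes these worlds although none of its children does. So $D_0$ is a diamond. By (T) and (E1), it is true at $w^0$ and false at $H$.

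Fix an accepting run $R_0$ of $D_0$ from $w^0$. Its first stay can be replayed at $H$. So its first step is the $s$-edge to $w^1$, and the state $t_1$ reached fails at all $s$-successors of $H$. By (E3),
$$t_1\text{ fails at }H,\ \bar w^1\text{ and }w^0.\tag{$\ddagger$}$$

Call a formula *critical* if it distinguishes $w^1$ both from $H$ and from $\bar w^1$. Starting at $D_0$, pass to the live child for as long as that child is critical. Let $D$ be the formula where we stop. No child of $D$ is critical.

If $D=D_0$, let $t:=t_1$ and let $R$ be the rest of $R_0$ after its first step.

If $D\ne D_0$, then $D$ is critical. As it has at most one live child, there is a $v\in\{H,\bar w^1\}$ which agrees with $w^1$ on all children of $D$. So $D$ is a diamond. By (T), (E1) and (E2), it cannot be true at $v$ and false at $w^1$. Hence it is true at $w^1$, and false at $H$ and $\bar w^1$. Let $t$ be its initial state and $R$ an accepting run from $(t,w^1)$.

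In both cases, $R$ is an accepting run from $(t,w^1)$, and $t$ fails at $H$ and at $\bar w^1$.

*Step 2: $D$ is anchored.* Suppose that the first stay of $R$ can be replayed at $\bar w^1$. By (E2), the first step is then the $c$-edge to $H$, and the state reached fails at $g_o$. By (T) and (E4), the stay at $H$ must use a live edge, so $\psi$ exists and is true at $H$. But then the first stay of $R$ can be replayed at $H$. Since $H\xrightarrow{c}H$, the state $t$ holds at $H$, a contradiction.

So the first stay of $R$ uses the live edge, and $\psi$ is true at $w^1$ and false at $\bar w^1$. As $\psi$ is not critical, it is true at $H$. The first stay can therefore be replayed at $H$. Since $t$ fails at $H$, so does the target of the live edge.

*Step 3: $D$ is tight.* By Claim 1, $R$ uses the live edge again at $w^3$. By (R1), the edge lies inside a star, with innermost body $\beta$, and $R$ visits $\mathrm{in}(\beta)$ during its stay at $w^j$ for some $j\in\{1,2,3\}$.

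Suppose that $D=D_0$ and that $R_0$ visits $\mathrm{in}(\beta)$ during its first stay. Then $\mathrm{in}(\beta)$ holds at $w^0$. Also $\psi$ is true at $w^0$, since the children of $D_0$ agree at $H$ and $w^0$. So the part of the stay at $w^j$ from the arrival state $t_j$ to $\mathrm{in}(\beta)$ can be replayed at $w^0$. Thus $t_j$ holds at $w^0$. This contradicts $(\ddagger)$ if $j=1$, and Claim 1 otherwise.

Therefore, whether or not $D=D_0$, the subautomaton of $\beta$ is first entered during the first stay of $R$. Take the first use of the live edge and the last visit to $\mathrm{in}(\beta)$ before it. The path between them lies within $\beta$ and has no step. Its tests are blind and true at $w^1$, hence true at $H$. So $D$ is tight, which proves Claim 3.

**The contradiction.** Take a minimal subformula of $\theta$ that is sensitive for $M^+$. Its children agree at $g_o$ and at the twin of $g_o$. So it is a diamond which is true at $g_o$ and false at the twin, and the first step of an accepting run is the $e$-edge to $H$. The state reached holds at $H$. It fails at every $w_z^0$, since these worlds are $e$-successors of the twin. By (T) and (E1), the diamond has a live child $\eta$ that is true at $H$ and false at every $w_z^0$.

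By Claim 3, $\eta$ contains a tight diamond. Tight diamonds are live, so there is an outermost one $D^*$ in $\eta$. Choose $z$ for $D^*$ by Claim 2, and apply Claim 3 to this $z$. The chain it provides passes through $D^*$. So $D^*$ distinguishes $H$ from $w_z^0$ or from $w_z^1$, contrary to the choice of $z$. ∎

### The Upper Bounds

A *split form* is a pair $(\iota,\nu)$ consisting of a guarded formula and a guarded, non-nullable program. It stands for the program $\iota?\cup\nu$. Put $\emptyset:=\bot?;a$, $\mathbf 0:=(\bot,\emptyset)$ and $\mathbf 1:=(\top,\emptyset)$. An atomic program $b$ has the split form $(\bot,b)$, and a guarded test $\psi?$ has the split form $(\psi,\emptyset)$. The regular operations are computed by
$$\begin{aligned}
(\iota,\nu)\cup(\iota',\nu')&:=(\iota\vee\iota',\ \nu\cup\nu'),\\
(\iota,\nu);(\iota',\nu')&:=\big(\iota\wedge\iota',\ (\nu;(\iota'?\cup\nu'))\cup(\iota?;\nu')\big),\\
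(\iota,\nu)^*&:=(\top,\ \nu;\nu^*).
\end{aligned}$$
Each operation multiplies the total length by at most a constant and creates a bounded number of new subterms.

Applying these operations directly to a deep program would be exponential, so we balance the program first. The method is Brent's [5], in the form for contexts used in [9, 10]. We need a weighted version, in which long tests are copied rarely.

View a program as a tree whose leaves are its atomic programs and outermost tests. A *context* $X$ is such a tree in which one leaf is a hole. A *representation* of a program is an equivalent split form. A representation of a context $X$ is a quadruple $(\alpha_0,\alpha_1,\alpha_2,\alpha_3)$ of split forms such that, for all programs $\xi$,
$$X[\xi]\equiv\alpha_0\cup\big(\alpha_1;\xi;(\alpha_2;\xi)^*;\alpha_3\big).\tag{1}$$
The bare hole is represented by $(\mathbf0,\mathbf1,\mathbf0,\mathbf1)$.

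**Lemma A.5.** *There is a positive integer $\kappa$ with the following property. Take a program, or a context other than the bare hole, whose tests are guarded. Give each node $v$ other than the hole a weight $m_v\ge1$, with total weight at most $r$. Let $L_v$ be the length of $v$ if it is a test, and $1$ otherwise. Then there is a representation of length at most*
$$\kappa\sum_v(r/m_v)^\kappa L_v .$$
*It is built with a bounded number of operations per node.*

*Proof.* The elementary contexts have these representations:

| Context | Representation |
|---|---|
| $\xi\cup\beta$ or $\beta\cup\xi$ | $(\beta,\mathbf1,\mathbf0,\mathbf1)$ |
| $\xi;\beta$ | $(\mathbf0,\mathbf1,\mathbf0,\beta)$ |
| $\beta;\xi$ | $(\mathbf0,\beta,\mathbf0,\mathbf1)$ |
| $\xi^*$ | $(\mathbf1,\mathbf1,\mathbf1,\mathbf1)$ |

Let $(\alpha_i)$ represent $X$ and $(\beta_i)$ represent $Y$. Cutting an execution of $X[Y[\xi]]$ at its uses of $\xi$ shows that $X[Y]$ is represented by
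$$\begin{aligned}
\gamma_0&=\alpha_0\cup\big(\alpha_1;(\beta_0;\alpha_2)^*;\beta_0;\alpha_3\big),&\gamma_1&=\alpha_1;(\beta_0;\alpha_2)^*;\beta_1,\\
\gamma_2&=\beta_2\cup\big(\beta_3;\alpha_2;(\beta_0;\alpha_2)^*;\beta_1\big),&\gamma_3&=\beta_3;(\alpha_2;\beta_0)^*;\alpha_3 .
\end{aligned}$$

We now recurse. In a program of weight $W$, remove a lowest node $v$ whose subtree has weight more than $W/2$. In a context, do the same among the nodes on the path to the hole. This leaves the context above $v$ and at most two parts below $v$.

By (1) and the formulae above, a bounded number of operations assembles a representation of the whole from representations of the parts. So for some constant $K\geq 2$, its length is at most $K$ times the sum of $L_v$ and the lengths for the parts. Bare holes are absorbed into $K$.

Each part has weight at most $W/2$, except possibly the hole-free part of a context. That part is a program and is halved in the next round. Hence a node $v$ is removed at recursion depth $j\le2\log_2(r/m_v)+1$, counting from $0$. Its contribution to the length is at most
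$$K^{j+1}L_v\le K^2(r/m_v)^{2\log_2K}L_v .$$
Any integer $\kappa\ge\max(K^2,2\log_2K)$ will do. ∎

**Proof of Theorem 4.5.** We define a guarded equivalent $\varphi^g$ by recursion, and show that $|\varphi^g|\le B|\varphi|^C$ with $B:=2^{d(\varphi)}$. The integer $C\ge\kappa+1$ is chosen below. Atoms are unchanged and the translation commutes with the Boolean connectives, which preserves the bound.

Let $\varphi$ be $\langle\alpha\rangle\chi$ or $[\alpha]\chi$. Let $\psi$ be a longest child, and put $m:=|\psi|$ and $r:=|\varphi|-m$. Give each test of $\alpha$ the length of its original formula as weight, and give all other nodes weight $1$. Then replace every child by its translation.

If $\psi$ is the child $\chi$, replace $\alpha$ by the split form from Lemma A.5.

Otherwise $\alpha=X[\psi^g?]$ for a context $X$. Represent $X$ by Lemma A.5, or directly if it is the bare hole, and let $\alpha_2=(\iota,\nu)$. Iterations of $\iota?;\psi^g?$ can be dropped from (1), so we may replace $\alpha$ by the guarded program
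$$\alpha_0\cup\big(\alpha_1;(\psi^g?;\nu)^*;\psi^g?;\alpha_3\big).\tag{2}$$

In the first case there is one copy of $\psi^g$. In the second there are two, but $d(\psi)<d(\varphi)$. Either way, these copies have total length at most $Bm^C$.

Put $Q:=r^{\kappa+1}m^{C-\kappa-1}$. The nodes to which Lemma A.5 is applied satisfy $m_v\le m$, $\sum_v m_v\le r$ and $L_v\le2Bm_v^C$. So the representation has length at most
$$2\kappa B\,r^\kappa\sum_v m_v^{C-\kappa}\le2\kappa BQ .$$
If $\psi$ is not the child $\chi$, then $|\chi|\le\min(m,r)$, and so $|\chi^g|\le BQ$. Hence
$$|\varphi^g|\le B(m^C+K'Q)\tag{3}$$
for a constant $K'$ that does not depend on $C$. Choose $C$ with $\binom{C}{\kappa+1}\ge K'$. By the binomial theorem, the right side of (3) is at most $B(m+r)^C=B|\varphi|^C$.

Finally, each node of the input causes a bounded number of operations. So the result has $O(n)$ distinct subterms. ∎

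**Proof of Theorem 4.6.** Fix an input formula of length $n$. Let $\Sigma$ be the union of $a$ and the atomic programs of the input, and let $\delta:=[\Sigma]\bot$. Call a world *dead* if it satisfies $\delta$. In a model without infinite paths, $\Sigma;\Sigma^*;\delta?$ can be executed from every world that is not dead.

Each subformula $\psi$ of the input is equivalent at dead worlds to a propositional formula $\psi^\circ$ of length $O(n)$. To obtain it, recursively replace $\langle\alpha\rangle\chi$ by $\mathrm{idle}(\alpha)\wedge\chi$, and $[\alpha]\chi$ by $\neg\mathrm{idle}(\alpha)\vee\chi$.

We follow the previous proof and change only the case that uses (2). Boxes are handled by duality, so consider $\langle\alpha\rangle\chi$. By (2), it is equivalent to $\langle\alpha_0\rangle\chi^g\vee\langle\alpha_1\rangle U$, where
$$U:=\langle(\psi^g?;\nu)^*\rangle(\psi^g\wedge\eta),\qquad\eta:=\langle\alpha_3\rangle\chi^g .$$
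Put
$$\eta_0:=\delta\wedge\psi^\circ\wedge\eta,\qquad \mathit{exit}:=(\eta\vee\langle\nu\rangle\eta_0)?;\Sigma;\Sigma^*;\delta?$$
and replace $U$ by
$$U':=\eta_0\vee\Big(\neg\delta\wedge\big\langle\big(\psi^g?;((\nu;\neg\delta?)\cup\mathit{exit})\big)^*\big\rangle\delta\Big).$$
This formula is guarded and has a single copy of $\psi^g$.

We check that $U$ and $U'$ agree in every model without infinite paths. The program $\nu$ is non-nullable and uses only atomic programs of $\Sigma$, so it cannot be executed at a dead world. At such a world, both formulae reduce to $\eta_0$. Now let $u_0$ be a world that is not dead.

Suppose $U$ is true at $u_0$. Then there is a $\nu$-path $u_0,\dots,u_l$ with $\psi^g$ true throughout and $\eta$ true at $u_l$. Only $u_l$ can be dead. If it is not, the star in $U'$ follows the path and takes $\mathit{exit}$ at $u_l$. If it is, then $l\ge1$ and $\eta_0$ is true at $u_l$, so the star can take $\mathit{exit}$ at $u_{l-1}$.

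Conversely, suppose $U'$ is true at $u_0$. The star can reach a dead world only by taking $\mathit{exit}$. Before it first does so, it follows a $\nu$-path on which $\psi^g$ is true throughout, including at the last world. That world satisfies $\eta$ or $\langle\nu\rangle\eta_0$, and either makes $U$ true at $u_0$.

For the length, repeat the previous induction with $B:=n$ for all subformulae. The single copy of $\psi^g$ has length at most $Bm^C$. The representation and $\chi^g$ are copied a bounded number of times. So are $\Sigma$, $\delta$ and $\psi^\circ$, each of which has length $O(n)=O(BQ)$. Thus (3) holds with a larger constant $K'$, again independent of $C$. Choosing $C$ as before gives length at most $n^{C+1}$. ∎
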